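\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Direction Recovery at Second Order:\\ Sharp Angle Bounds for Arbitrary Feature Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vijaykumar and Lazar Reich bounded the excess classification risk of a predictor by $\norm{f^*}\sin\theta$, where $\theta$ is its angle to the conditional expectation $f^*$. They obtained a quadratic dependence on $\theta$ for rotation invariant features. We show that the quadratic dependence needs neither symmetry nor a margin condition. For every square-integrable feature distribution on $\R^d$, and all but a fraction $\delta$ of the directions of a linear $f^*$, every linear predictor has excess risk at most
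\[
\norm{f^*}\,\min\Big\{\sin\theta,\ \big(8\sqrt d/\delta\big)^{1/2}\sin^{3/2}\theta,\ (8d/\delta)\sin^2\theta\Big\}.
\]
This is optimal up to a universal constant, jointly in $d$, $\delta\le1/8$ and $\theta\le\pi/2$. We also determine how large the Hausdorff dimension of the exceptional directions can be, and we extend the improvement to nonlinear links, predictors and targets. As an application, least squares with any bounded features classifies at rate $d/n$, in place of $\sqrt{d/n}$, in most directions. The main tool is a dimension-free maximal inequality for the mass near a random decision boundary.
\end{abstract}

\section{Introduction}

Most binary classifiers are built by fitting a real-valued predictor and keeping its sign. Their guarantees therefore rest on inequalities that convert regression error into classification error. The standard inequalities lose a square root: an excess square loss of order $1/n$ certifies an excess classification risk of order only $1/\sqrt n$ \citep{zhang,bjm}.

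\citet{vlr} sharpened this conversion by using the fact that rescaling a predictor leaves its sign unchanged. Their main theorem bounds the excess classification risk by $\norm{f^*}\sin\theta$, where $\theta$ is the $L^2$ angle between the predictor and $f^*=\E[Y|X]$. This removes errors of scale, but the square root remains. For linear models with rotation invariant features they computed that the true order is $\theta^2$. This leaves open how much of the gain is due to symmetry.

In this paper we show that the exponent $2$ owes nothing to symmetry. For any feature distribution it holds for almost every direction of $f^*$, uniformly over linear predictors. Our main result is the sharp quantitative form of this statement. Once a fraction $\delta$ of the directions is set aside, the worst possible excess risk passes through three regimes as $\theta$ decreases, with exponents $1$, $3/2$ and $2$. The transitions occur at $\theta\asymp\delta d^{-1/2}$ and $\theta\asymp\delta d^{-3/2}$.

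The directions set aside depend only on $\delta$ and the law of the features. One bound therefore serves every algorithm and every sample size. Some directions do have to be set aside: we also compute the exact worst case over all problems, and it is linear in $\theta$ whenever $\norm{f^*}<1$.

\subsection{Outline}

Section 2 proves the main bound (Theorem \ref{thm:main}). Section 3 shows that it is optimal (Theorem \ref{thm:sharp}), measures the exceptional directions (Theorem \ref{thm:dim}), and gives a version that holds near any prescribed target (Theorem \ref{thm:local}). Section 4 applies the method to least squares (Theorem \ref{thm:ls}). The longer proofs are in the appendix.

\subsection{Related Work}

For smooth surrogate losses, the square root cannot be removed uniformly over distributions \citep{fw,mmz}. The usual remedy is to assume a margin condition \citep{mt,bjm,at}, or its recent model-dependent form \citep{mz}. Lemma \ref{lem:compare} below is a variant of the comparison inequalities of \citet{at}, and Section 4 uses their method of integrating a pointwise exponential bound. The difference is that we prove the required margin estimates instead of assuming them.

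Another remedy is to restrict the features. Besides the rotation invariant case, the probability of disagreement is comparable to the angle for isotropic log-concave features \citep{bl}. \citet{blr} recently removed the square root for linear classifiers in Gaussian mixtures with label noise. These results hold in every direction, for special distributions. Ours hold for every distribution, and Theorem \ref{thm:sharp} shows that exceptional directions and dimension factors are the necessary price. With no assumptions, \citet[Theorem 6.5]{dgl} show that classification error is of smaller order than $L^2$ error for each fixed problem, but without a rate.

Several classical ideas lie behind our approach. The qualitative fact that the risk is $O(\theta^2)$ in almost every direction can also be deduced from the theorem of \citet{alex}, applied to the convex function $\beta\mapsto\E|\bk{\beta}{X}|$. If only an intercept varies, Lebesgue's differentiation theorem suffices. These theorems give no dependence on $d$ or $\delta$, and do not reveal the intermediate regime. Averaging over a prior is known to give $1/n$ rates in selection problems \citep{kakq}, whereas we control a fixed target at all scales. Our maximal inequality uses the device of \citet{ss}, who dominate a maximal function by ergodic averages of a semigroup. The perturbation model in Theorem \ref{thm:local} comes from smoothed analysis \citep{st}.

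\section{Bounding Classification Risk at Second Order}

We first determine how much can be gained with no exceptions at all. An example then indicates what to expect in a typical direction, and the general bound follows.

\subsection{Setting}

Let $Y\in\{-1,1\}$ and $f^*=\E[Y|X]$, and put $\sign0=1$. We write $\norm{\cdot}$ for the $L^2(\P)$ norm and $|\cdot|$ for the Euclidean norm. The excess classification risk of a predictor $f\in L^2(\P)$ is
\[
R(f)=\P(Y\ne\sign f)-\P(Y\ne\sign f^*)=\E\big[|f^*|\,\one\{\sign f\ne\sign f^*\}\big].
\]
For $g\ne0$ define
\[
e(f,g)=\inf_{t>0}\norm{tf-g},\qquad s(f,g)=e(f,g)/\norm g .
\]
If the angle $\theta$ between $f$ and $g$ is acute, then $s(f,g)=\sin\theta$. Otherwise $s(f,g)=1$. The proof of Theorem 1 of \citet{vlr} gives
\begin{equation}\label{eq:old}
R(f)\le\norm{f^*}\,s(f,f^*).
\end{equation}
To cover nonlinear links, we allow the angle to be measured from functions other than $f^*$.

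\begin{definition}
A nonzero $g\in L^2(\P)$ is an \emph{index} for $f^*$ if $f^*(X)$ lies between $0$ and $g(X)$ almost surely.
\end{definition}

A nonzero $f^*$ is an index for itself, and this is the case to compare with \eqref{eq:old}. The logistic model $f^*=\tanh(\bk{\beta^*}{X}/2)$ has the linear index $\bk{\beta^*}{X}/2$. The probit model has the linear index $\sqrt{2/\pi}\,\bk{\beta^*}{X}$.

Whenever we speak of linear functions, the features are square integrable and span a subspace of $L^2(\P)$ of dimension $d\ge2$. None of the quantities above depends on a basis for this subspace, so we choose an orthonormal one. Thus, \emph{without loss of generality}, $X\in\R^d$ is isotropic: $\E XX^\top=I$, and $\norm{\bk\beta X}=|\beta|$. The features need not be centered. The \emph{direction} of $\bk\beta X$ is $\beta/|\beta|$, and $\omega$ is the uniform probability measure on the unit sphere $S^{d-1}$. The letter $c$ denotes positive universal constants.

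\subsection{The slack available in the worst case}

Errors can occur only on the disagreement set $D=\{g\ne0,\ fg\le0\}$. The slack in \eqref{eq:old} comes from treating this set as though it had probability one.

\begin{lemma}\label{lem:basic}
If $g$ is an index for $f^*$ and $e=e(f,g)$, then
\[
\E[g^2\one_D]\le e^2\qquad\text{and}\qquad R(f)\le\E[|g|\one_D]\le e\sqrt{\P(D)}.
\]
\end{lemma}
\begin{proof}
On $D$ we have $|g|\le|g-tf|$ for all $t>0$, which gives the first claim. If $f^*\ne0$ and $\sign f\ne\sign f^*$, then $D$ occurs and $|f^*|\le|g|$. The last inequality is Cauchy--Schwarz.
\end{proof}

This already gives the best possible bound in terms of $\norm{f^*}$ and the angle.

\begin{proposition}\label{prop:worst}
Let $\sigma=\norm{f^*}>0$ and $s=s(f,f^*)$. For every distribution and every predictor,
\[
R(f)\le\sigma s\sqrt{1-\sigma^2(1-s^2)}.
\]
Equality is attained for each pair $(\sigma,s)\in(0,1]^2$.
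\end{proposition}
\begin{proof}
Take $g=f^*$. Since $|f^*|\le1$, we have $\P(D^c)\ge\E[g^2\one_{D^c}]\ge\sigma^2(1-s^2)$, and Lemma \ref{lem:basic} gives the bound. For equality, take two points with masses $p=\sigma^2(1-s^2)$ and $1-p$. Let $f^*$ take the values $1$ and $-\sigma s/\sqrt{1-p}$ there, and let $f$ take the values $1$ and $0$.
\end{proof}

\subsection{Beyond the worst case: a first example}

Consider a categorical feature with $d$ equally likely levels, so that $X$ is uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. This law is far from rotation invariant. Let $f^*=\sigma\bk uX$ with $|u|=1$, and let $m=\min_i|u_i|$. A predictor that barely reverses the smallest coordinate of $u$ has $s\approx m$ and $R(f)=\sigma m/\sqrt d$. Hence
\[
\frac{R(f)}{\sigma s^2}\approx\frac1{m\sqrt d}.
\]
This ratio is unbounded in $u$, but it is finite almost everywhere. On a fraction $\delta$ of the sphere, $m$ is of order $\delta d^{-3/2}$ and the ratio is of order $d/\delta$. We now show that no distribution behaves worse.

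\subsection{The general second-order criterion}

At any one width $t$, a random hyperplane has on average $O(t)$ mass near it. We need this at all widths simultaneously. A union bound over scales would lose logarithms, and a covering argument in $\R^d$ would lose factors of the dimension. The next lemma loses neither.

\begin{lemma}\label{lem:max}
Let $\nu$ be a finite measure on a space $\mathcal X$. Let $b:\mathcal X\to\R$ be measurable, and let $\xi$ be a measurable map from $\mathcal X$ to the unit sphere of $\R^d$ or of $\ell^2$. Let $Z$ have independent standard normal coordinates, and put
\[
M=\sup_{t>0}\frac1t\,\nu\big\{x:|b(x)+\bk Z{\xi(x)}|\le t\big\}.
\]
Then $\P(M>\lambda)\le2\nu(\mathcal X)/\lambda$ for every $\lambda>0$.
\end{lemma}

The proof uses Hopf's maximal ergodic theorem \citep{hopf}. It states that if a Markov operator $T$ preserves a probability measure, and $F\ge0$ is integrable, then
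\begin{equation}\label{eq:hopf}
\P\Big(\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}T^jF>a\Big)\le\frac{\E F}a\qquad(a>0).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:max}]
The value of $M$ is unchanged if $t$ is restricted to the rationals, or if $\le t$ is replaced by $<t$. In particular $M$ is measurable. Suppose first that the dimension is finite.

For $\tau>0$ and $\rho=e^{-\tau}$, consider the Mehler kernel
\[
K_\tau(z,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2z^2-2\rho zy+\rho^2y^2}{2(1-\rho^2)}\Big).
\]
It is the density at $y$ of $N(\rho z,1-\rho^2)$ with respect to $N(0,1)$, and it is symmetric in $z$ and $y$. For a standard normal $W$ and $h>0$ it follows that
\begin{equation}\label{eq:mehler}
\E K_\tau(W,y)=1,\qquad \E K_\tau\big(e^{-h}z+\sqrt{1-e^{-2h}}\,W,\ y\big)=K_{\tau+h}(z,y).
\end{equation}
The numerator in the exponent is at most $\rho(z-y)^2$. Also $1-\rho^2\le2\tau$ and $\rho/(1-\rho^2)=1/(2\sinh\tau)\le1/(2\tau)$. Therefore
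\begin{equation}\label{eq:heat}
K_\tau(z,y)\ge(2\tau)^{-1/2}e^{-(z-y)^2/(4\tau)}.
\end{equation}

Define
\[
Q_\tau(v)=\int K_\tau\big(\bk v{\xi(x)},-b(x)\big)\,d\nu(x),\qquad
T_hF(v)=\E F\big(e^{-h}v+\sqrt{1-e^{-2h}}\,Z\big).
\]
The Markov operator $T_h$ preserves the law of $Z$. Each $\xi(x)$ is a unit vector, so \eqref{eq:mehler} and Tonelli's theorem give $\E Q_\tau(Z)=\nu(\mathcal X)$ and $T_hQ_\tau=Q_{\tau+h}$. By \eqref{eq:hopf} with $F=Q_h$, the event
\[
\Omega_h=\Big\{\sup_{n\ge1}\frac1n\sum_{j=1}^nQ_{jh}(Z)>\frac\lambda2\Big\}
\]
has probability at most $2\nu(\mathcal X)/\lambda$.

Now fix an outcome with $M>\lambda$, and a width $t$ at which the ratio defining $M$ exceeds $\lambda$. By \eqref{eq:heat}, for all $\tau>0$,
\[
Q_\tau(Z)\ge\lambda q(\tau),\qquad\text{where }q(\tau)=t(2\tau)^{-1/2}e^{-t^2/(4\tau)}.
\]
Let $y=0.6$ and $L=t^2/(2y^2)$. Direct integration gives
\[
\frac1L\int_0^Lq(\tau)\,d\tau=2y\Big(e^{-y^2/2}-y\int_y^\infty e^{-w^2/2}\,dw\Big)=0.507\ldots>\frac12 .
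\]
The function $q$ extends continuously to $[0,L]$, so its Riemann sums converge. Taking $n=\lfloor L/h\rfloor$ shows that the outcome lies in $\Omega_h$ for all sufficiently small $h$. Fatou's lemma along a sequence $h\downarrow0$ proves the claim.

In $\ell^2$, truncate $\xi(x)$ to its first $d$ coordinates and renormalize, using $e_1$ if the truncation vanishes. Call the resulting supremum $M_d$. The inner products with $Z$ converge $\P\otimes\nu$-almost everywhere to $\bk Z{\xi(x)}$. Using strict inequalities in the definition, Fatou's lemma gives $M\le\liminf M_d$ almost surely. Hence $\P(M>\lambda)\le\liminf\P(M_d>\lambda)$.
\end{proof}

\begin{corollary}\label{cor:sphere}
For $\xi$ with values in $S^{d-1}$, let $M_\nu(u)=\sup_{t>0}t^{-1}\nu\{|\bk u\xi|\le t\}$. Then
\[
\omega\{M_\nu>\lambda\}\le4\sqrt d\,\nu(\mathcal X)/\lambda .
\]
\end{corollary}
\begin{proof}
Take $b=0$ in Lemma \ref{lem:max}. The vector $U=Z/|Z|$ has law $\omega$ and is independent of $|Z|$, and $M=M_\nu(U)/|Z|$. The median of a gamma distribution is below its mean \citep{cr}, so $\P(|Z|^2\le d)\ge1/2$. Thus $\frac12\omega\{M_\nu>\lambda\}\le\P(M>\lambda/\sqrt d)$.
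\end{proof}

The next lemma converts estimates of this kind into risk bounds.

\begin{lemma}\label{lem:compare}
Let $g$ be an index for $f^*$, and let $e=e(f,g)$.
\begin{enumerate}
\item[(a)] Suppose that $f$ and $g$ are linear, and that for all $t>0$
\[
\P(X\ne0,\ |g|\le t|X|)\le At,\qquad \E\big[|X|\,\one\{|g|\le t|X|\}\big]\le Bt .
\]
Then $R(f)\le\min\{e,\ A^{1/2}e^{3/2},\ Be^2\}$.
\item[(b)] Suppose that $\P(0<|g|\le t)\le Kt$ for all $t>0$. Then $R(f)\le(\sqrt3K)^{1/3}e^{4/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $D$, isotropy gives $0<|g|\le|g-tf|\le\norm{g-tf}\,|X|$ for every $t>0$. Hence $0<|g|\le e|X|$ on $D$. It follows that $\P(D)\le Ae$ and
\begin{equation}\label{eq:weighted}
\E[|g|\one_D]\le e\,\E\big[|X|\,\one\{|g|\le e|X|\}\big]\le Be^2 .
\end{equation}
Lemma \ref{lem:basic} now gives all three bounds.

(b) With $p=\P(D)$, Lemma \ref{lem:basic} gives
\[
e^2\ge\int_0^\infty2t\,\P(D,\ |g|>t)\,dt\ge\int_0^{p/K}2t(p-Kt)\,dt=\frac{p^3}{3K^2}.
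\]
Substitute this into $R(f)\le e\sqrt p$.
\end{proof}

We can now state the main result. Put
\[
\Psi_{d,\delta}(s)=\min\Big\{s,\ \Big(\frac{8\sqrt d}\delta\Big)^{1/2}s^{3/2},\ \frac{8d}\delta\,s^2\Big\}.
\]

\begin{theorem}\label{thm:main}
For every law of $X$ and every $\delta\in(0,1)$ there is a set $G_\delta\subset S^{d-1}$, with $\omega(G_\delta)\ge1-\delta$, such that the following hold whenever $f^*$ has a linear index $g$ with direction in $G_\delta$.
\begin{enumerate}
\item[(a)] Every linear predictor $f$ satisfies
\[
R(f)\le\norm g\,\Psi_{d,\delta}\big(s(f,g)\big).
\]
\item[(b)] If $\P(0<|X|<r)=0$ for some $r>0$, then every predictor $f\in L^2(\P)$ satisfies
\[
R(f)\le\norm g\,\min\Big\{s(f,g),\ \Big(\frac{14\sqrt d}{r\delta}\Big)^{1/3}s(f,g)^{4/3}\Big\}.
\]
If the model contains an intercept, one may take $r=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
On $\R^d\setminus\{0\}$, let $\xi(x)=x/|x|$, let $\nu_0$ be the restriction of the law of $X$, and let $d\nu_1=|x|\,d\nu_0$. The total masses are at most $1$ and $\E|X|\le\sqrt d$, respectively. Set
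\begin{equation}\label{eq:good}
G_\delta=\big\{u:\ M_{\nu_0}(u)\le8\sqrt d/\delta,\ \ M_{\nu_1}(u)\le8d/\delta\big\}.
\end{equation}
By Corollary \ref{cor:sphere}, each condition fails on a set of measure at most $\delta/2$.

Let $g=\sigma\bk uX$ with $u\in G_\delta$ and $\sigma=\norm g$. The hypotheses of Lemma \ref{lem:compare}(a) hold with $A=8\sqrt d/(\delta\sigma)$ and $B=8d/(\delta\sigma)$. Since $e(f,g)=\sigma s(f,g)$, this proves (a).

In (b), the event $0<|g|\le t$ almost surely implies $X\ne0$ and $|g|\le(t/r)|X|$. So Lemma \ref{lem:compare}(b) applies with $K=A/r$, and $8\sqrt3<14$. The first term in the minimum comes from Lemma \ref{lem:basic}. Finally, if $\bk vX=1$ almost surely, then $|v|=1$ by isotropy, and so $|X|\ge1$.
\end{proof}

\begin{remark}
With $g=f^*$, both bounds are at most \eqref{eq:old}, and their ratio to it tends to zero polynomially with the angle. Since $\delta$ is arbitrary, almost every direction satisfies a quadratic bound. Part (a) also gives $R(f)\le8d\,\norm{f-f^*}^2/(\delta\norm{f^*})$, which is \emph{linear} in the excess square loss. When $|X|=\sqrt d$, as on the uniform Boolean cube, part (b) is dimension-free.
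\end{remark}

\begin{remark}
Part (b) needs some condition near the origin. Suppose $X$ has atoms at $2^{-j}e_1$ with masses $p_j\propto j^{-2}$, and $f^*=\sigma\bk uX$ with $u_1\ne0$. Negating $f^*$ at the $j$th atom gives $0<s\le2^{1-j}$ and $R(f)\ge\sigma s\sqrt{p_j}/2$. This rules out every exponent above $1$.
\end{remark}

\begin{remark}
Theorems 3 and 4 of \citet{vlr} are printed with the exponent $1+\alpha$ under the $\alpha$-noise condition. This would suggest $3/2$ in Lemma \ref{lem:compare}(b), where $\alpha=1/2$. The exponent that follows from \citet{bjm} is $2/(2-\alpha)$, which equals $4/3$ here and cannot be raised. Indeed, if $f^*$ is uniform on $[-1,1]$, negating it on $\{|f^*|\le t\}$ gives $R(f)=t^2/2$ and $\norm{f-f^*}^2=4t^3/3$.
\end{remark}

\section{Relationship between the exponent and the direction}

Theorem \ref{thm:main} involves dimension factors, exceptional directions, and the uniform measure on the sphere. We examine these in turn.

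\subsection{Optimality of the three regimes}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $\delta\in(0,1/8]$ and $\ep\in(0,1]$. There are an isotropic law with $|X|\le\sqrt{2d}$, and a set of directions of measure greater than $\delta$, with the following property. If $u$ lies in this set and $f^*=\sigma\bk uX$ with $0<\sigma\le(2d)^{-1/2}$, then some linear $f$ satisfies
\[
s(f,f^*)\le\ep\qquad\text{and}\qquad R(f)\ge c\,\norm{f^*}\,\Psi_{d,\delta}(\ep).
\]
If $f$ may be nonlinear, the same statement holds with $\min\{\ep,(\sqrt d/\delta)^{1/3}\ep^{4/3}\}$ in place of $\Psi_{d,\delta}(\ep)$, for a law with $\P(0<|X|<1)=0$.
\end{theorem}
\noindent\emph{See Appendix \ref{app:sharp}.}

\medskip
A set of measure greater than $\delta$ meets every possible choice of $G_\delta$. So Theorem \ref{thm:main}(a), and Theorem \ref{thm:main}(b) with $r=1$, can be improved by at most a universal constant at any such $(d,\delta,\ep)$.

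\subsection{Measuring the exceptional directions}

In the categorical example, difficulties arise near finitely many great subspheres, which have dimension $d-2$. In general there is an exact trade-off between the exponent and the dimension of the set where it fails.

\begin{definition}
For $\gamma\in(0,1]$, a direction $u$ is \emph{$\gamma$-regular} if there is a finite $C$ such that $R(f)\le C\norm g\,s(f,g)^{1+\gamma}$ for all linear $f$, and all $f^*$ having a linear index $g$ with direction $u$. Let $\mathcal E_\gamma$ be the set of directions that are not $\gamma$-regular.
\end{definition}

\begin{theorem}\label{thm:dim}
For every law of $X$ and every $\gamma\in(0,1]$, the set $\mathcal E_\gamma$ has zero $(d-2+\gamma)$-dimensional Hausdorff measure. For each $d\ge2$ there is a single bounded law for which $\mathcal E_\gamma$ has Hausdorff dimension exactly $d-2+\gamma$ for all $\gamma\in(0,1]$.
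\end{theorem}
\noindent\emph{See Appendix \ref{app:dim}.}

\medskip
In particular, the directions in which the exponent in \eqref{eq:old} cannot be raised at all for linear predictors form a set of dimension at most $d-2$.

\subsection{Bounds near an arbitrary target}

A set of small measure could still contain every nearly sparse direction. The offset $b$ in Lemma \ref{lem:max} addresses this concern, because it allows the randomness to be centered at any target. That target need not be linear.

\begin{theorem}\label{thm:local}
Fix $g_0\in L^2(\P)$, $\eta>0$ and $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$ over $Z$, simultaneously for all $f^*$ with index $g$.
\begin{enumerate}
\item[(a)] Let $g_0$ be linear and $g=g_0+\eta\bk ZX/\sqrt d$. Then every linear $f$ satisfies
\[
R(f)\le\frac{4d}{\eta\delta}\,\big(\norm g\,s(f,g)\big)^2 .
\]
\item[(b)] Let $X$ take values in any measurable space, let $\xi$ be a feature map into the unit sphere of $\ell^2$, and let $g=g_0+\eta\bk Z{\xi(X)}$. Then every $f\in L^2(\P)$ satisfies
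\[
R(f)\le\Big(\frac4{\eta\delta}\Big)^{1/3}\big(\norm g\,s(f,g)\big)^{4/3}.
\]
If $\eta\le1$ and $f^*$ is $g$ clipped to $[-1,1]$, this also holds with $f^*$ in place of $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Lemma \ref{lem:max} to $\nu_1$, with $\xi(x)=x/|x|$ and $b(x)=\sqrt d\,g_0(x)/(\eta|x|)$. With probability at least $1-\delta$ we have $M\le2\sqrt d/\delta$. Then \eqref{eq:weighted} holds with $B=M\sqrt d/\eta\le2d/(\eta\delta)$, which suffices.

For (b), apply Lemma \ref{lem:max} to the law of $X$, with $b=g_0/\eta$. With probability at least $1-\delta$ we have $\P(|g|\le t)\le Kt$ for all $t>0$, where $K=2/(\eta\delta)$. Now use Lemma \ref{lem:compare}(b) and $2\sqrt3<4$. Clipping leaves $\{|g|\le t\}$ unchanged for $t<1$. For $t\ge1$ and $\eta\le1$ the required inequality is trivial, since $K\ge1$.
\end{proof}

In both parts the perturbation has mean square $\eta^2$. Part (b) has the generality of \eqref{eq:old}, in that the features, the initial target and the predictor are all arbitrary. It covers, for example, perturbation by a Gaussian process with a Gaussian or Mat\'ern kernel.

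\section{Application}

By Theorem \ref{thm:main}, any linear estimator whose angle to a linear index is $O_\P(n^{-1/2})$ has excess classification risk $O_\P(1/n)$, in almost every direction. For least squares, $s^2$ is of order $d/(n\norm{f^*}^2)$, so direct substitution would give a rate of $d^2/n$. The extra factor of $d$ pays for an adversarial choice of predictor. Sampling error is not adversarial, and the factor can be removed on the same set of directions.

\begin{theorem}\label{thm:ls}
Suppose that $|X|\le H$ almost surely, and that $f^*$ is linear with direction in the set $G_\delta$ of \eqref{eq:good}. Let $\hat f_n$ be a least squares fit to $n$ independent observations. Then, for every $n$,
\[
\E R(\hat f_n)\le\frac{20\,d}{\delta\,n\norm{f^*}}+d\,\norm{f^*}\,e^{-n/(8H^2)}.
\]
\end{theorem}
\noindent\emph{See Appendix \ref{app:ls}.}

\medskip
Least squares does not depend on the basis of the features, so the learner need not know their covariance. For comparison, \eqref{eq:old} gives the order $\sqrt{d/n}$. The next result shows that no procedure improves on $d/(n\norm{f^*})$ on average over directions, even for rotation invariant features.

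\begin{proposition}\label{prop:lower}
Let $X$ be isotropic with $|X|=\sqrt d$. Let $f^*=\sigma\bk uX$, where $0<\sigma\le1/(2\sqrt d)$, and let $n\ge d/\sigma^2$. Then every learning procedure satisfies
\[
\int\E_uR(\hat f_n)\,d\omega(u)\ge\frac{c\,d}{n\sigma}.
\]
\end{proposition}
\noindent\emph{See Appendix \ref{app:lower}.}

\section{Conclusion}

A linear dependence of classification risk on the angle describes only exceptional targets. For every feature distribution the dependence is quadratic in almost every direction, and we have determined, up to universal constants, how small the angle must be for the gain to appear. The fast rate previously derived from rotation invariance is thus a generic feature of linear classification. Our bounds compare a predictor with the Bayes rule. We have not addressed comparison with the best linear rule when the Bayes boundary is nonlinear.

\appendix
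\section{Appendix}

Throughout, $U$ has law $\omega$. Its first coordinate has density $\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-z^2)^{(d-3)/2}$ on $(-1,1)$. We use two standard consequences, valid for all $d\ge2$. First, $\P(|U_1|\le z)\le z\sqrt d$. Second, the density is at least $c\sqrt d$ for $|z|\le1/(2\sqrt d)$.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{The distributions.} For integers $1\le k\le d/2$ and $N\ge2$, put
\[
\xi_{ij}=\cos(j\pi/N)\,e_{2i-1}+\sin(j\pi/N)\,e_{2i},\qquad1\le i\le k,\quad0\le j<N .
\]
The law $P_{k,N}$ gives mass $1/(2kN)$ to each point $2\sqrt k\,\xi_{ij}$. The remaining mass $1/2$ is spread evenly over the points $\sqrt{2(d-2k)}\,e_l$ with $2k<l\le d$, or placed at $0$ if $d=2k$. The matrix $N^{-1}\sum_j\xi_{ij}\xi_{ij}^\top$ is half the projection onto the $i$th coordinate plane, so $P_{k,N}$ is isotropic. Its nonzero atoms have norms in $[1,\sqrt{2d}]$. In particular $|f^*|\le1$ for every $u$.

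\paragraph{An atom near the boundary.} Let $m(u)=\min_{i,j}|\bk u{\xi_{ij}}|$ and $t=16\delta/(kN\sqrt d)$. We claim that
\begin{equation}\label{eq:window}
\omega\{t/32<m<t\}>\delta .
\end{equation}
Write the projection of $U$ on the $i$th plane in polar coordinates $(\rho_i,\varphi_i)$. Given the radii, the angles are independent and uniform. The distance $\Delta_i$ from $\varphi_i-\pi/2$ to $(\pi/N)\mathbb Z$ is uniform on $[0,\pi/(2N)]$, and $m(U)\le\rho_i\Delta_i$. Therefore
\[
\P\big(m(U)\ge t\mid\rho_1,\dots,\rho_k\big)\le\exp\Big(-\frac{2Nt}\pi\sum_{i=1}^k\frac1{\rho_i}\Big).
\]
Since $\E\rho_i^2=2/d$, the event $k^{-1}\sum_i\rho_i^2\le4/d$ has probability at least $1/2$. On this event $\sum_i\rho_i^{-1}\ge k\sqrt d/2$, by Jensen's inequality. For $\delta\le1/8$ we obtain
\[
\omega\{m<t\}\ge\tfrac12\big(1-e^{-16\delta/\pi}\big)\ge\tfrac12\big(1-e^{-5\delta}\big)\ge\tfrac12\cdot5\delta\cdot\tfrac{11}{16}>\tfrac32\delta .
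\]
A union bound gives $\omega\{m\le t/32\}\le kNt\sqrt d/32=\delta/2$. This proves \eqref{eq:window}.

Take $u$ in the set \eqref{eq:window}, let $\xi$ attain the minimum $m=m(u)$, and choose $\kappa>1$ with $\kappa m<t$. Put $\beta=u-\kappa\bk u\xi\xi$ and $f=\bk\beta X$. Then $f$ and $f^*$ have strictly opposite signs at the atom $2\sqrt k\,\xi$, and so
\begin{equation}\label{eq:flip}
s(f,f^*)\le|\beta-u|<t,\qquad R(f)\ge\frac{\sigma m}{N\sqrt k}>\frac{\sigma t}{32N\sqrt k}.
\end{equation}

\paragraph{Linear predictors.} Put $a=16\delta/(\ep\sqrt d)$, so that $t=a\ep/(kN)$. There are three cases.

\emph{Case 1: $a\ge2$.} Take $k=\min\{\lfloor d/2\rfloor,\lceil a/2\rceil\}$ and $N=\max\{2,\lceil a/k\rceil\}$. Then $a\le kN\le2a$, so $\ep/2\le t\le\ep$. Also $k\ge\min\{d,a\}/3$. By \eqref{eq:flip},
\[
\frac{R(f)}\sigma\ge\frac{\ep\sqrt k}{128a}\ge\frac1{128\sqrt3}\min\Big\{\frac{d\ep^2}{16\delta},\ \Big(\frac{\sqrt d}{16\delta}\Big)^{1/2}\ep^{3/2}\Big\}\ge c\,\Psi_{d,\delta}(\ep).
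\]
When $a=2$, the first inequality gives $R(f)\ge\sigma\ep/256$.

\emph{Case 2: $a<2$ and $\ep\le2/\sqrt d$.} Let $\ep'=\min\{\ep,1/\sqrt d\}\ge\ep/2$ and $\delta'=\ep'\sqrt d/8$. Then $\delta\le\delta'\le1/8$, and the pair $(\ep',\delta')$ has $a=2$. Case 1 gives $R(f)\ge\sigma\ep/512$ on a set of measure greater than $\delta$.

\emph{Case 3: $\ep>2/\sqrt d$.} Take $N=2$ and $k=\lfloor\ep^2d/4\rfloor\ge\ep^2d/8$. The vectors $\xi_{ij}$ are now $e_1,\dots,e_{2k}$. Let $v$ be the projection of $u$ on their span. The mean of $|v|^2$ is $2k/d\le\ep^2/2$, so $\omega\{|v|\ge\ep\}\le1/2$. The number of $i\le2k$ with $|u_i|\le1/(8\sqrt d)$ has mean at most $k/4$, so it reaches $k$ with probability at most $1/4$. Hence, on a set of measure at least $1/4>\delta$,
\[
|v|<\ep\qquad\text{and}\qquad\sum_{i\le2k}|u_i|\ge\frac k{8\sqrt d}.
\]
Choose $\kappa>1$ with $\kappa|v|<\ep$, and let $f=\bk{u-\kappa v}X$. Then $s(f,f^*)<\ep$ and
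\[
R(f)\ge\frac\sigma{2\sqrt k}\sum_{i\le2k}|u_i|\ge\frac{\sigma\sqrt k}{16\sqrt d}\ge c\sigma\ep .
\]
Since $\Psi_{d,\delta}(\ep)\le\ep$, this proves the first assertion.

\paragraph{Nonlinear predictors.} If $a<2$, Cases 2 and 3 already give $R(f)\ge c\sigma\ep$. If $a\ge2$, take $k=1$ and $N=\lceil(\sqrt2a)^{2/3}\rceil\ge2$. With $u,\xi,\kappa$ as in \eqref{eq:flip}, let $f$ equal $(1-\kappa)f^*$ at the atom $2\xi$, and $f^*$ elsewhere. Then
\[
s(f,f^*)\le\frac{2\kappa m}{\sqrt{2N}}<\frac{\sqrt2\,a\ep}{N^{3/2}}\le\ep,\qquad
R(f)>\frac{\sigma a\ep}{32N^2}\ge c\,\sigma\ep\,a^{-1/3}.
\]
Substituting the value of $a$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}

\paragraph{Upper bound.} Let $\nu_1$ and $\xi$ be as in the proof of Theorem \ref{thm:main}. If $g$ has direction $u$ and $s=s(f,g)$, the first inequality in \eqref{eq:weighted} gives
\[
R(f)\le\norm g\,s\,\nu_1\{|\bk u\xi|\le s\}.
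\]
Since $\nu_1$ is finite, every $u\in\mathcal E_\gamma$ satisfies $\limsup_{t\downarrow0}t^{-\gamma}\nu_1\{|\bk u\xi|\le t\}=\infty$.

Let $\omega_\xi$ be the uniform probability measure on $S^{d-1}\cap\xi^\perp$, and define the finite measure $\mu=\int\omega_{\xi(x)}\,d\nu_1(x)$. If $|\bk u\xi|\le t\le1/2$, then $u$ is within $2t$ of a point of $S^{d-1}\cap\xi^\perp$. The ball $B(u,3t)$ therefore has $\omega_\xi$-measure at least $c_dt^{d-2}$, where $c_d>0$ depends only on $d$. With $\alpha=d-2+\gamma$, it follows that
\[
\limsup_{r\downarrow0}r^{-\alpha}\mu(B(u,r))=\infty\qquad\text{for all }u\in\mathcal E_\gamma .
\]
Fix $L,r_0>0$. Each $u\in\mathcal E_\gamma$ is the center of a ball with radius $r<r_0$ and $\mu$-measure at least $Lr^\alpha$. By the Vitali covering lemma, there is a countable disjoint subfamily whose fivefold dilates cover $\mathcal E_\gamma$. The $\alpha$th powers of the diameters of these dilates sum to at most $10^\alpha\mu(S^{d-1})/L$. Let $r_0\to0$, and then $L\to\infty$.

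\paragraph{Lower bound.} Let $X$ have the law $\sum_{N\ge2}w_NP_{1,N}$, where $w_N\propto1/(N\log^2N)$. This law is isotropic, and $|X|\le\sqrt{2d}$.

For $\tau>2$, let $W_\tau$ be the set of irrational $x\in[0,1]$ such that, for infinitely many $N$, some integer $j$ has $|x-j/N|\le N^{-\tau}$. The Jarn\'ik--Besicovitch theorem states that $W_\tau$ has Hausdorff dimension $2/\tau$ \citep[Theorem 10.3]{falconer}. Fix $\tau>2/\gamma$, and consider the directions
\[
u=(\rho\cos\varphi,\ \rho\sin\varphi,\ u'),\qquad\varphi=\pi(x+\tfrac12),\qquad\rho=\sqrt{1-|u'|^2},
\]
with $x\in W_\tau$, $u'\in\R^{d-2}$ and $|u'|\le1/2$. They form a bi-Lipschitz image of the product of $W_\tau$ and a $(d-2)$-dimensional ball. Their dimension is therefore at least $d-2+2/\tau$.

For each such $u$ and infinitely many $N$, the law $P_{1,N}$ has an atom $2\xi$ in the first plane with $0<m:=|\bk u\xi|\le\pi N^{-\tau}$. Take $f^*=\sigma\bk uX$ with $\sigma=(2d)^{-1/2}$, and $f=\bk{u-2\bk u\xi\xi}X$. Then $s(f,f^*)\le2m$ and $R(f)\ge\sigma w_Nm/N$. Since $\tau\gamma>2$,
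\[
\frac{R(f)}{\sigma\,s(f,f^*)^{1+\gamma}}\ge\frac{w_N}{4Nm^\gamma}\ge\frac{c\,N^{\tau\gamma-2}}{\log^2N}\longrightarrow\infty
\]
along these $N$. Thus $u\in\mathcal E_\gamma$. Letting $\tau\downarrow2/\gamma$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:ls}}\label{app:ls}

Write $f^*=\sigma\bk uX$ and $S=\sum_{i\le n}X_iX_i^\top$. The matrix Chernoff inequality \citep[Theorem 1.1]{tropp} applies to sums of independent positive semidefinite $d\times d$ matrices of norm at most $H^2$. When the sum has mean $nI$, it bounds the probability that the least eigenvalue is below $n/2$ by $de^{-n/(8H^2)}$. On that event we use $R(\hat f_n)\le\sigma$, which gives the second term.

Now condition on a design with $S\succeq(n/2)I$. For each $x$,
\[
\hat f_n(x)-f^*(x)=\sum_ia_i\big(Y_i-f^*(X_i)\big),\qquad a_i=x^\top S^{-1}X_i,\qquad\sum_ia_i^2=x^\top S^{-1}x\le\frac{2|x|^2}n .
\]
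The variables $Y_i-f^*(X_i)$ are independent and centered, and each has range at most $2$. If $f^*(x)\ne0$, a sign error at $x$ requires a one-sided deviation of at least $|f^*(x)|=\sigma|x|z(x)$, where $z(x)=|\bk u{x/|x|}|$. By Hoeffding's inequality its probability is at most $e^{-bz(x)^2}$, with $b=n\sigma^2/4$. The conditional expectation of $R(\hat f_n)$ is therefore at most $\sigma\int ze^{-bz^2}\,d\nu_1$.

Let $h(z)=\sup_{y\ge z}ye^{-by^2}$. This function is nonincreasing, and it equals $ze^{-bz^2}$ for $z\ge(2b)^{-1/2}$. Its integral over $[0,\infty)$ is $e^{-1/2}/b$. Since $u\in G_\delta$, we have $\nu_1\{z\le t\}\le8dt/\delta$ for all $t>0$. Integrating over the level sets of $h$ gives
\[
\sigma\int h(z)\,d\nu_1\le\sigma\cdot\frac{8d}\delta\cdot\frac{4e^{-1/2}}{n\sigma^2}\le\frac{20d}{\delta n\sigma}.
\]
This is the first term. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

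Fix a test point $x$, and put $\xi=x/\sqrt d$. Pair each direction $u$ with its reflection $u'=u-2z\xi$, where $z=\bk u\xi$. The two conditional expectations take opposite values at $x$, of magnitude $\sigma\sqrt d\,|z|$. Both are bounded by $1/2$ almost surely. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$ divergence, we find that the divergence between the two laws of the sample is at most
\[
n\,\E\,\frac{\sigma^2\bk{u-u'}X^2}{1-\sigma^2\bk{u'}X^2}\le\frac{16}3\,n\sigma^2z^2 .
\]
If $0<|z|\le z_0:=1/(4\sigma\sqrt n)$, Pinsker's inequality bounds their total variation distance by $1/2$. The probabilities of a sign error at $x$ under $u$ and under $u'$ then sum to at least $1/2$. The reflection preserves both $\omega$ and $|z|$. Averaging over $u$, and then over $x$, gives
\[
\int\E_uR(\hat f_n)\,d\omega(u)\ge\frac{\sigma\sqrt d}4\,\E\big[|U_1|\,\one\{|U_1|\le z_0\}\big]\ge c\,\sigma d\,z_0^2=\frac{c\,d}{16\,n\sigma}.
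\]
The second inequality uses $z_0\le1/(4\sqrt d)$ and the lower bound on the density of $U_1$. \qed

\end{document}
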